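\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[noadjust]{cite}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Hierarchical Recovery from Polylogarithmically Many Explicit Integer Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear hash family reduces the recovery of a sparse signal indexed by $\alpha$-tuples to the recovery of its projections along linear forms.
For $t$-sparse signals, the scheme of Colbourn, Horsley, and Syrotiuk uses on the order of $\alpha t^2$ forms and examines up to $t^\alpha$ candidates.
Generic forms are known to need far fewer rows, but their integer versions have very large coefficients.
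In this paper, we construct $\alpha\,\polylog(\alpha t)$ explicit integer forms, with coefficients of $\polylog(\alpha t)$ bits, whose projections determine every signed measure on $\R^\alpha$ with at most $t$ atoms.
The number of forms is optimal up to the polylogarithmic factor.
Signals on the integer lattice are recovered deterministically, in the presence of noise, in time nearly linear in $t$ and polynomial in $\alpha$ and the length of an index.
In the plane, $O(\log^{2+\gamma} t)$ explicit lattice directions with polylogarithmically many bits suffice for uniqueness, for every $\gamma>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A signal is $t$-\emph{sparse} when it has no more than $t$ nonzero coordinates.
Compressive sensing seeks a small set of linear measurements that determines every such signal, together with a fast method of recovery.
Column replacement \cite{CHM} divides this task into smaller ones.
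Each row of a hash family adds together the coordinates that carry the same symbol, and an ingredient matrix measures the shorter signal that results.

Colbourn, Horsley, and Syrotiuk \cite{CHS} showed that recovery can follow the same hierarchy: each short signal is recovered by any convenient method, and the answers are then combined.
To combine them in sublinear time they use linear hash families, whose columns are the polynomials of degree less than $\alpha$ over $\F_q$ and whose rows are evaluations.
For signals of arbitrary sign, their scheme has about $\alpha t^2/4$ rows and examines up to $t^\alpha$ candidate columns.
Their treatment of noise examines every column.
This leaves two questions.
How few rows suffice in a linear hash family that can be written down with small numbers?
Can the answers be combined in time comparable to the time needed to read them?

Over the integers or the reals, these are questions of discrete tomography, because a row records a projection of a finite weighted set of points.
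In the plane, any $t+1$ directions determine every set of $t$ points \cite{Renyi}.
Alpers \cite{Alpers} recently proved that any $(3+o(1))\sqrt t$ directions suffice for lattice sets.
Some lists of directions do require a power of $t$ members \cite{AL}.
Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y, and \v{S}kovro\v{n} \cite{MPS} showed that $O(\log t\log\log t)$ \emph{generic} directions suffice in the plane.
Higher dimensions are studied in \cite{Dym,LS}, and the related problem of list recovery for random linear and Reed--Solomon codes in \cite{GLSTW,BCDZ,HS}.

Genericity requires many determinants of order about $t$ to be nonzero.
Meeting this requirement with integers in the usual way costs $t^{\Omega(1)}$ bits per coefficient, and the hash family then compresses only signals whose dimension is exponential in a power of $t$.
We know of no earlier result giving $t^{o(1)}$ directions with $t^{o(1)}$ bits each, even in the plane and even nonconstructively.
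The explicit expanders of \cite{GUV,KT} are excellent pattern matrices (see \cite{BGIKS}), with smaller alphabets than ours.
However, their symbols are tuples over a small field, and they do not provide projections along single linear forms.

In this paper we answer both questions up to polylogarithmic factors.
We show that evaluation at $O(\alpha\log^{12}t)$ explicit integers of the form $a+p^w(1+cp^L)$, each with $\polylog(\alpha t)$ bits, determines every $t$-sparse signal.
Neither bound depends on the size of the indices.
In the plane, $O(\log^{2+\gamma}t)$ evaluations suffice.
After a further polylogarithmic increase in the number of rows, the combination step takes time nearly linear in $t$ and polynomial in $\alpha$, and it tolerates noise.
Over a prime field, the same forms give a linear hash family with $q^{\alpha(1-o(1))}$ columns once $q$ exceeds a quasipolynomial function of $\alpha t$.

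The method is to read integers one digit at a time.
In a set of $N$ integers, the next digit of a member can be guessed from its earlier digits with at most $\log_2 N$ mistakes.
We choose forms that keep the mistakes of different coordinates apart.
A column can then be confused with only a few others, and one more parameter eliminates those.

Section \ref{sec:hf} gives definitions and lower bounds.
Section \ref{sec:construct} constructs the hash families, first in the plane and then in general.
Section \ref{sec:recovery} treats recovery, with and without noise, and Section \ref{sec:conclusion} discusses what remains open.
Logarithms are to base 2 unless another base is shown.

\section{Linear Hash Families and Compressive Sensing}\label{sec:hf}

\subsection{Column Replacement and Projections}

Let $\alpha\ge2$.
A \emph{column} is a vector $u\in\Z^\alpha$, which we identify with the polynomial $u(z)$ of degree less than $\alpha$ having those coefficients.
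A \emph{signal} $\mathbf{x}=(x_u)$ assigns real numbers to the columns, all but finitely many of them zero.
A \emph{form} is a linear map $\ell:\Z^\alpha\to\Z$.
The \emph{projection} of $\mathbf{x}$ along $\ell$ is the vector $\ell_*\mathbf{x}$ with
\[
(\ell_*\mathbf{x})_y=\sum_{u:\,\ell(u)=y}x_u .
\]

Forms $\ell_1,\dots,\ell_m$ and an integer $M\ge2$ define a \emph{linear hash family}: the array $P=(\ell_i(u))$ with $m$ rows and with the $n=M^\alpha$ columns $u\in\{0,\dots,M-1\}^\alpha$.
If all coefficients lie in $\{0,\dots,H\}$, the symbols lie in $\{0,\dots,\alpha HM-1\}$.
For any prime $q\ge\alpha HM$, no reduction modulo $q$ takes place, so $P$ consists of some of the columns of a linear hash family over $\F_q$ in the sense of \cite{BW}.
When the forms are evaluations, this is the family used in \cite{CHS}.

Let $A^i$ be an \emph{ingredient} matrix with one column for each symbol of row $i$.
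The \emph{column replacement} $B$ is obtained by substituting column $\ell_i(u)$ of $A^i$ for the entry of $P$ in row $i$ and column $u$.
Thus $B\mathbf{x}$ is the concatenation of the vectors $A^i(\ell_{i*}\mathbf{x})$.
Projection does not increase the number of nonzero entries or the $\ell_1$-norm.
Hence the recovery algorithms of the ingredients supply the projections, and it remains to obtain $\mathbf{x}$ from them.

\subsection{Lossless Families}

In place of separation we use a weighted version of lossless expansion.
The forms $\ell_1,\dots,\ell_m$ are $(N,\delta)$-\emph{lossless} if, for every set $S$ of at most $N$ columns and all nonnegative weights $\mu$ on $S$, there are sets $S_i\subseteq S$ such that $\ell_i$ is injective on $S_i$ and
\begin{equation}\label{eq:loss}
\frac1m\sum_{i=1}^m\mu(S\setminus S_i)\le\delta\,\mu(S).
\end{equation}
The first part of the next proof is the expander argument of \cite{BGIKS}.

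\begin{lemma}\label{lem:unique}
Suppose that $\ell_1,\dots,\ell_m$ are $(2t,\delta)$-lossless with $\delta<\frac12$.
Then distinct signed measures on $\R^\alpha$, each with at most $t$ atoms, have distinct projections along some $\ell_i$.
\end{lemma}

\begin{IEEEproof}
Let $\mathbf{x}\ne\mathbf{0}$ be the difference of the measures, and let $S$ be its support.
If $S\subseteq\Z^\alpha$, take $\mu(u)=|x_u|$.
Then $\|\ell_{i*}\mathbf{x}\|_1\ge\mu(S_i)-\mu(S\setminus S_i)$, and the average of the right side is at least $(1-2\delta)\|\mathbf{x}\|_1>0$.

In general, choose a ${\mathbb Q}$-linear map from the rational span of the coordinates of the points of $S$ to ${\mathbb Q}$ that takes distinct integer values on distinct coordinates.
Applied coordinatewise, it maps $S$ injectively into $\Z^\alpha$ and commutes with every $\ell_i$.
If all projections of $\mathbf{x}$ vanished, those of its image would vanish too.
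\end{IEEEproof}

Two lower bounds apply to any forms that satisfy the conclusion of Lemma \ref{lem:unique}.
First, $m>(\alpha-1)\lfloor\log 2t\rfloor$; see \cite{MPS} for the plane and \cite{Dym} in general.
Secondly, suppose that all coefficients have absolute value at most $H$.
A $K\times K$ grid in the first two coordinates takes at most $2HK$ symbols in each row.
For $K=2mH+1$ it therefore supports a nonzero signal whose projections all vanish, and so $(2mH+1)^2>2t$.
In particular, if $m$ is polylogarithmic in $t$, some coefficient has $\Omega(\log t)$ bits.

\section{Explicit Lossless Hash Families}\label{sec:construct}

Throughout this section $N\ge2$, $h=\lceil\log N\rceil+1$, and $S$ is a set of at most $N$ columns.

\subsection{Predicting Digits}

Let $p$ be a prime.
Write $\nu(y)$ for the exponent of $p$ in an integer $y$, with $\nu(0)=\infty$.
For a vector, take the minimum over its entries.
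Digits are those of the $p$-adic expansion, so that the digits in positions $0,\dots,r-1$ describe $y$ modulo $p^r$.
The digit of a column in a given position is the vector of the digits of its coefficients, viewed as a polynomial over $\F_p$.

Suppose that each $u\in S$ is assigned an integer or integer vector $y_u$.
For each residue class modulo $p^r$, the \emph{prediction} is the digit in position $r$ that occurs for the largest number of $u\in S$ with $y_u$ in the class.
Ties, including those for empty classes, go to the least digit in a fixed order.
Position $r$ is a \emph{surprise} of $y_u$ if its digit there differs from the prediction for its class.
Two facts follow.
\begin{itemize}
\item Each $y_u$ has fewer than $h$ surprises, because a surprise at least halves the number of members of $S$ that agree with it so far.
\item If $\nu(y_u-y_v)=r<\infty$, then $r$ is a surprise of $y_u$ or of $y_v$.
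\end{itemize}
This is the halving algorithm of learning theory \cite{Littlestone}.
Predictors have been used before to construct lossless condensers \cite{TUZ}.

\subsection{Lossless Families: The Planar Case}

The case $\alpha=2$ has a short proof that illustrates the method.

\begin{theorem}\label{thm:plane}
Fix an integer $\kappa\ge1$.
In time polynomial in $\log N$, one can construct $O((\log N)^{2+1/\kappa})$ positive integers $\beta$, each with $(\log N)^{O(\kappa)}$ bits, such that the forms $(u_0,u_1)\mapsto u_0+\beta u_1$ are $(N,\frac13)$-lossless.
\end{theorem}

\begin{IEEEproof}
Let $p$ be the least prime exceeding $6h$, and let $g=\lceil12(2h)^{1+1/\kappa}\rceil$.
Greedily choose a set $G$ of $g$ positive integers such that no signed sum of between $1$ and $2\kappa$ distinct members is zero.
Each choice excludes at most $(2g)^{2\kappa-1}$ values, so the members are at most $(2g)^{2\kappa}$.
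Use $\beta=a+p^w$ for $0\le a<6h$ and $w\in G$.

Form predictions for the columns $u$ and, for each $a$, for the integers $u(a)$.
In row $(a,w)$, delete $u$ from $S$ when
\begin{itemize}
\item[(i)] at some surprise of $u$, the difference between its digit and the prediction vanishes at $a$; or
\item[(ii)] there is a surprise $r$ of $u$ such that $r+w$ is a surprise of $u(a)$.
\end{itemize}
For given $u$, condition (i) holds for fewer than $h$ values of $a$.
For given $u$ and $a$, choose one pair $(r,r+w)$ for each $w$ that satisfies (ii).
These pairs are the edges of a bipartite graph on fewer than $2h$ vertices.
By the choice of $G$, it has no cycle of length at most $2\kappa$.
By the Moore bound it has at most $2(2h)^{1+1/\kappa}\le g/6$ edges.
So each column is deleted in at most a third of the rows.

Suppose that distinct columns $u,v$ remain in row $(a,w)$ and that $u(\beta)=v(\beta)$.
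Then $u(a)-v(a)=-p^w(u_1-v_1)$.
Putting $r=\nu(u_1-v_1)$, we have $\nu(u-v)=r$ and $\nu(u(a)-v(a))=r+w$.
The digits of $u$ and $v$ in position $r$ thus differ by a nonzero polynomial that vanishes at $a$.
Because (i) fails for both columns, neither digit is the prediction, so $r$ is a surprise of both.
But $r+w$ is a surprise of $u(a)$ or of $v(a)$, and that column satisfies (ii), a contradiction.
\end{IEEEproof}

\subsection{Lossless Families: The General Case}

To keep the number of rows linear in $\alpha$, we first pass from $\alpha$ coefficients to $h$ Taylor coefficients.
For a polynomial $f$, let $J_a(f)$ list the coefficients of $1,z,\dots,z^{h-1}$ in $f(a+z)$.
The next lemma is a version of the theorem of Kalev and Ta-Shma \cite{KT}, and its proof follows their method.

\begin{lemma}\label{lem:jets}
Suppose that $p>\alpha$ and that $R$ is a nonempty set of at most $N$ polynomials over $\F_p$ of degree less than $\alpha$.
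Then
\[
\sum_{a\in\F_p}\bigl(|R|-|J_a(R)|\bigr)\le2\alpha h\,(|R|-1).
\]
\end{lemma}

\begin{IEEEproof}
By induction, it suffices to find $f\in R$ that shares $J_a(f)$ with another member of $R$ for at most $2\alpha h$ values of $a$.

Consider polynomials $Q(z,y_0,\dots,y_{h-1})$ of degree less than $\alpha h$ in $z$ and at most one in each $y_j$.
They form a space of dimension $\alpha h2^h\ge2\alpha hN$.
The polynomial $Q[f]=Q(z,f,f',\dots,f^{(h-1)})$ has fewer than $2\alpha h$ coefficients.
Hence some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in R$.
Such a $Q$ involves at least one $y_j$; choose it so that the largest index $k$ involved is as small as possible.
Write $Q=Q_1y_k+Q_0$, where $Q_0$ and $Q_1\ne0$ involve only $z,y_0,\dots,y_{k-1}$.
By minimality, $Q_1[f]\ne0$ for some $f\in R$.

Suppose that $g\in R\setminus\{f\}$ and $J_a(g)=J_a(f)$.
Then $f-g$ vanishes at $a$ to some order $e$ with $h\le e<p$, and
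\[
0=Q_1[f]\,(f-g)^{(k)}+(Q_1[f]-Q_1[g])\,g^{(k)}+(Q_0[f]-Q_0[g]).
\]
The last two terms vanish at $a$ to order greater than $e-k$, while $(f-g)^{(k)}$ vanishes to order exactly $e-k$.
So $a$ is one of the fewer than $2\alpha h$ roots of $Q_1[f]$.
\end{IEEEproof}

We now give the construction.
Let $1/\delta$ be a positive integer, and put
\[
n_a=\frac{8\alpha h^2}{\delta},\qquad n_w=\frac{2h^4}{\delta},\qquad n_L=\frac{2h^3}{\delta},\qquad n_c=\frac{4h^3}{\delta},\qquad W=h(2n_L+1)n_w .
\]
Let $p$ be the least prime exceeding both $n_a$ and $n_c$.
Let $\beta_1,\dots,\beta_m$ be the integers
\begin{equation}\label{eq:beta}
\beta=a+p^{w}(1+cp^{L}),
\end{equation}
where $0\le a<n_a$, $1\le L\le n_L$, $1\le c\le n_c$, and $w$ is one of the first $n_w$ positive multiples of $2n_L+1$.
There are $m=128\,\alpha h^{12}/\delta^4$ of them.
Each is less than $p^{W+1}$, a number with $O(h^8\delta^{-2}\log(\alpha h/\delta))$ bits.

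For recovery we need more than injectivity.
A form $\ell$ is \emph{faithful} on a set of columns if every two distinct members $u,v$ satisfy
\[
\nu(\ell(u)-\ell(v))\le\nu(u-v)+W .
\]

\begin{theorem}\label{thm:main}
Suppose that, for $1\le i\le m$, the coefficients of the form $\ell_i$ are congruent to $1,\beta_i,\dots,\beta_i^{\alpha-1}$ modulo $p^{W+1}$.
Then for every set $S$ of at most $N$ columns and all nonnegative weights $\mu$ on $S$, there are sets $S_i\subseteq S$ satisfying (\ref{eq:loss}) such that $\ell_i$ is faithful on $S_i$.
In particular, the forms are $(N,\delta)$-lossless.
\end{theorem}

\begin{IEEEproof}
Changing a coefficient by a multiple of $p^{W+1}$ does not affect faithfulness, so assume that $\ell_i(u)=u(\beta_i)$.
Choose $a,w,L,c$ independently and uniformly.
We delete columns in four steps, each of which removes expected weight at most $\delta\mu(S)/4$.
The columns that remain form $S_i$.

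\emph{Step 1: the choice of $a$.}
Form predictions for the columns themselves.
A nonempty class of $S$ modulo $p^r$ splits into classes $C_0,C_1,\dots$ modulo $p^{r+1}$, whose digits $f_0,f_1,\dots$ in position $r$ are distinct.
Let $f_0$ be the prediction, and order the other classes by nonincreasing weight.
Delete $C_j$ if $J_a(f_j)=J_a(f_{j'})$ for some $j'<j$.
Do this for every $r$ and every class.

Let $e_j$ be the number of values of $a$ for which this rule deletes $C_j$.
Lemma \ref{lem:jets}, applied to $\{f_0,\dots,f_K\}$, gives $e_1+\dots+e_K\le2\alpha hK$ for every $K$.
Summation by parts yields
\[
\sum_{j\ge1}e_j\,\mu(C_j)\le2\alpha h\sum_{j\ge1}\mu(C_j).
\]
A column lies in a class $C_j$ with $j\ge1$ only at its surprises.
So the expected weight deleted is at most $2\alpha h^2\mu(S)/n_a=\delta\mu(S)/4$.

Fix $a$, and write $u(a+z)=\sum_k u_kz^k$.
If distinct columns $u,v$ remain and $r=\nu(u-v)$, their digits in position $r$ have different values of $J_a$.
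Hence
\begin{equation}\label{eq:jet}
\nu(u_k-v_k)\ge r\ \mbox{ for all $k$, with equality for some $k<h$.}
\end{equation}

\emph{Step 2: the choice of $w$.}
For each $k<h$, form predictions for the integers $U_k=p^{kw}u_k$, using all $u\in S$, whether deleted or not.
For a column named $v$ we write $V_k$.
The surprises of $U_k$ are those of $u_k$ increased by $kw$, and the surprises of $u_k$ do not depend on $w$.
Delete $u$ if, for some $k\ne l$, a surprise of $U_k$ is within $n_L$ of a surprise of $U_l$.
The allowed values of $w$ differ by more than $2n_L$, so a given surprise of $u_k$ and a given surprise of $u_l$ cause this for at most one $w$.
There are at most $h^4/2$ such pairs.
So $u$ is deleted with probability at most $\delta/4$.

\emph{Step 3: the choice of $L$.}
Delete $u$ if, for some $k$, two surprises of $U_k$ differ by exactly $L$.
This happens for at most $h^3/2$ values of $L$, and so with probability at most $\delta/4$.

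\emph{Step 4: the choice of $c$.}
Fix $a,w,L$, and let $S'$ be the set of columns that remain.
It does not depend on $c$, and neither do the predictions.
For distinct $u,v\in S'$, put
\[
r=\nu(u-v),\qquad D_k=U_k-V_k,\qquad \tau=\min_{k<h}\nu(D_k).
\]
By (\ref{eq:jet}), $\tau\le r+(h-1)w$.
Call $v$ a \emph{rival} of $u$ for $c$ if $\nu(u(\beta)-v(\beta))>\tau+L$, and delete every column that has a rival.
Because $\tau+L\le r+hw\le r+W$, evaluation at $\beta$ is faithful on what remains.
It suffices to prove that each $u\in S'$ has a rival for at most $h^3=\delta n_c/4$ values of $c$.

Suppose that $v$ is a rival of $u$ for $c$.
We have
\[
u(\beta)-v(\beta)=\sum_k p^{kw}(u_k-v_k)(1+cp^L)^k .
\]
The terms with $k\ge h$ are divisible by $p^{r+hw}$, and $r+hw\ge\tau+w>\tau+L$.
Also $(1+cp^L)^k\equiv1+kcp^L \pmod{p^{L+1}}$.
Therefore
\begin{equation}\label{eq:rival}
\sum_{j<h}D_j+cp^L\sum_{j<h}jD_j\equiv0\pmod{p^{\tau+L+1}} .
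\end{equation}
Reduction modulo $p^{\tau+1}$ shows that $\nu(D_j)=\tau$ for at least two indices $j$.
For each such index, $\tau$ is a surprise of $U_j$ or of $V_j$.
By Step 2, it is a surprise of at most one $U_j$ and at most one $V_j$.
So there are exactly two such indices, $k$ and $l$, where $\tau$ is a surprise of $U_k$ and of $V_l$.
Moreover $D_l\equiv-D_k\pmod{p^{\tau+1}}$.
As $0<|k-l|<p$, it follows that
\begin{equation}\label{eq:slope}
\nu\Bigl(\sum_{j<h}jD_j\Bigr)=\tau .
\end{equation}

We claim that $u$, $\tau$, and $l$ determine every $V_j$ modulo $p^{\tau+L+1}$, without reference to $v$ or $c$.
First, $V_j\equiv U_j\pmod{p^\tau}$ for all $j<h$.
For $j\ne l$, Step 2 shows that $V_j$ has no surprise in positions $\tau,\dots,\tau+L$, so its digits there are the successive predictions.
Next, (\ref{eq:rival}) gives $\sum_{j<h}D_j\equiv0\pmod{p^{\tau+L}}$, which determines $V_l$ modulo $p^{\tau+L}$.
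Finally, Step 3 shows that $\tau+L$ is not a surprise of $V_l$, so its digit there is the prediction.
This proves the claim.

By the claim and (\ref{eq:slope}), congruence (\ref{eq:rival}) allows at most one value of $c$ modulo $p$ for each choice of $u$, $\tau$, and $l$.
For given $u$, the position $\tau$ is among the fewer than $h^2$ surprises of $U_0,\dots,U_{h-1}$, and there are at most $h$ choices of $l$.
Since $n_c<p$, at most $h^3$ values of $c$ admit a rival.
\end{IEEEproof}

Take $N=2t$ and $\delta=\frac13$.
By Lemma \ref{lem:unique}, evaluation at the $O(\alpha\log^{12}t)$ integers (\ref{eq:beta}) determines every signed measure on $\R^\alpha$ with at most $t$ atoms.
Reducing the powers of $\beta_i$ modulo $p^{W+1}$ gives forms with the same property in which every coefficient has $\polylog(\alpha t)$ bits.
We use these reduced forms from now on.

\section{Recovery with and without Noise}\label{sec:recovery}

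The difficulty in recovery is to decide which symbols in different rows belong to the same column.
We add rows that lead from the symbol of a column in one row to its symbol in another.
Linking the pieces of an index in this way is an idea from \cite{GLPS,LNNT}.
Here each link must be read from single linear forms with small coefficients, and faithfulness makes that possible.

\subsection{Linking the Rows}

Let $t\ge2$, and put
\[
\lambda=\lceil\log2\alpha\rceil,\qquad N=3t,\qquad \delta=\frac1{300\lambda},\qquad g=\bigl\lceil4\log_{3/2}(2t/\delta)\bigr\rceil .
\]
Take the forms $\ell_i$ of Theorem \ref{thm:main} for these $N$ and $\delta$.
Index them by the integers modulo $m$ so that the parameter $a$ of row $i$ is $i\bmod n_a$.
A \emph{link} is a pair $(i,j)$ with $j=i+2^b$ and $0\le b<\lambda$.
For each link, add the forms
\[
\ell_{ijk}=\ell_i+p^{W+k}\ell_j\qquad(1\le k\le g).
\]
Let ${\cal F}(\alpha,t)$ be the resulting list.
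It has $m(1+\lambda g)=\alpha\,\polylog(\alpha t)$ forms, with nonnegative coefficients of $\polylog(\alpha t)$ bits, and it can be written down in time $\poly(\alpha,\log t)$.

To treat exact and noisy signals together, let $\phi(y)$ be either $|y|$ or the indicator of $y\ne0$, and put $\|\mathbf{x}\|=\sum_u\phi(x_u)$.
Thus $\|\cdot\|$ is $\|\cdot\|_1$ or $\|\cdot\|_0$.
In either case it satisfies the triangle inequality and is not increased by projection.
All columns now lie in $\{0,\dots,M-1\}^\alpha$.
Sparse vectors are stored as lists, and an addition or comparison of signal values counts as one operation.

In Lemmas \ref{lem:link} and \ref{lem:list}, $\mathbf{e}$ is an unknown $2t$-sparse signal with support $S$, and $\mu(u)=\phi(e_u)$.
For each $\ell\in{\cal F}(\alpha,t)$ we are given a $2t$-sparse vector $\mathbf{z}_\ell$ with
\begin{equation}\label{eq:data}
\|\mathbf{z}_\ell-\ell_*\mathbf{e}\|\le\sigma .
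\end{equation}

To \emph{follow} the link $(i,j)$ from an integer $y$, we compute an integer $y'$ one digit at a time.
Let $\omega_k$ be the measure on $\Z$ obtained by applying $\phi$ to the entries of $\mathbf{z}_{\ell_{ijk}}$.
Suppose that the first $r$ digits have been chosen, and let $y'$ denote the integer they represent.
Each $k\in\{1,\dots,g\}$ votes for the digit $d$ whose residue class
\[
y+p^{W+k}(y'+dp^r)\pmod{p^{W+k+r+1}}
\]
has the largest $\omega_k$-measure.
The digit with the most votes is appended, and all ties go to the least digit.
We stop after as many digits as the largest possible symbol has.
The link \emph{succeeds for $u$} if following it from $\ell_i(u)$ produces $\ell_j(u)$.

\begin{lemma}\label{lem:link}
Fix $b$, and choose $i$ uniformly.
The expected weight of the columns of $S$ for which the link $(i,i+2^b)$ does not succeed is at most $14\delta\|\mathbf{e}\|+12\sigma$.
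\end{lemma}

\begin{IEEEproof}
Take the sets $S_i$ of Theorem \ref{thm:main}.
Fix $i$, let $j=i+2^b$, and put $\eta=\sigma+\mu(S\setminus S_i)$.
For distinct $u,v\in S_i$, faithfulness gives $\nu(\ell_i(u-v))<\nu(p^{W+k}\ell_j(u-v))$, and so
\begin{equation}\label{eq:same}
\nu(\ell_{ijk}(u-v))=\nu(\ell_i(u-v)).
\end{equation}
In particular $\ell_{ijk}$ is injective on $S_i$.
Let $\omega_k^\circ$ place weight $\mu(u)$ at $\ell_{ijk}(u)$ for each $u\in S_i$, and let $\xi_k=|\omega_k-\omega_k^\circ|$.
By (\ref{eq:data}), $\xi_k(\Z)\le\eta$.

Say that $k$ is \emph{corrupt} for $u\in S_i$ if some residue class $C$ modulo a power of $p$ contains $\ell_{ijk}(u)$ and satisfies $\xi_k(C)\ge\omega_k^\circ(C)/3$.
The maximal classes satisfying this inequality are disjoint.
Hence the columns for which $k$ is corrupt have weight at most $3\eta$, and those for which at least $g/4$ values of $k$ are corrupt have weight at most $12\eta$.
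The columns with $\mu(u)<\delta\|\mathbf{e}\|/(2t)$ have total weight at most $\delta\|\mathbf{e}\|$.
We show that the link succeeds for every other $u\in S_i$.

By (\ref{eq:same}), the $\omega_k^\circ$-measure of the class of $\ell_{ijk}(u)$ modulo $p^R$ is a number $\rho(R)$ that does not depend on $k$.
The sequence $\rho(R)$ is nonincreasing and lies between $\mu(u)$ and $\|\mathbf{e}\|$.
So $\rho(R+1)<\frac23\rho(R)$ for at most $g/4$ values of $R$.

Suppose that the first $r$ digits of $\ell_j(u)$ have been found correctly.
The positions $R=W+k+r$ are distinct for distinct $k$.
So more than $g/2$ values of $k$ are not corrupt and satisfy $\rho(R+1)\ge\frac23\rho(R)$.
For each of them, the $\omega_k^\circ$-measure of the class of the correct digit exceeds that of all the other digits together by at least $\rho(R)/3$.
Passing to $\omega_k$ changes this difference by less than $\rho(R)/3$.
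Hence the correct digit has a majority of the votes.

The link therefore fails on weight at most $13\mu(S\setminus S_i)+12\sigma+\delta\|\mathbf{e}\|$.
Averaging over $i$ and using (\ref{eq:loss}) completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:list}
In $t\cdot\poly(\alpha,\log t,\log M)$ operations, one can compute a set $\Lambda$ of at most $2tm$ columns with
\[
\mu(S\setminus\Lambda)\le64\lambda\delta\|\mathbf{e}\|+52\lambda\sigma .
\]
\end{lemma}

\begin{IEEEproof}
For each row $i$ and each $y$ in the support of $\mathbf{z}_{\ell_i}$, proceed as follows.
For $0\le d<2\alpha$, start from $y$ in row $i$ and follow the links given by the binary expansion of $d$, in increasing order.
This produces an integer $y_d$ for row $i+d$.

Suppose that some column $u$ has $y_d=\ell_{i+d}(u)$ for all but fewer than $\alpha/2$ values of $d$.
Modulo $p$, the forms $\ell_{i+d}$ are evaluations at $2\alpha$ distinct points.
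So unique decoding of a Reed--Solomon code \cite{WB} finds the lowest digit $f$ of $u$ in polynomial time.
Replace each $y_d$ by $\lfloor(y_d-\ell_{i+d}(f))/p\rfloor$.
The values that were correct for $u$ are now correct for $(u-f)/p$, and $\lceil\log_pM\rceil$ repetitions find $u$.
Run this procedure in every case, and put its output in $\Lambda$ whenever it returns a member of $\{0,\dots,M-1\}^\alpha$.
Storing each $\omega_k$ in a digit tree gives the stated running time.

For $u\in S$, let $\theta'(u)$ be the fraction of rows $i$ for which $\ell_i(u)$ is not in the support of $\mathbf{z}_{\ell_i}$.
In row $i$ such columns have weight at most $\sigma+2\mu(S\setminus S_i)$, so $\sum_u\mu(u)\theta'(u)\le\sigma+2\delta\|\mathbf{e}\|$.
Let $\theta_b(u)$ be the fraction of $i$ for which the link $(i,i+2^b)$ fails for $u$, and put $\theta=\theta'+\sum_b\theta_b$.
By Lemma \ref{lem:link},
\[
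\sum_{u\in S}\mu(u)\theta(u)\le\lambda(16\delta\|\mathbf{e}\|+13\sigma).
\]
For fixed $d$ and uniform $i$, each link on the route from $i$ to $i+d$ starts in a uniform row.
So with probability at least $1-\theta(u)$ over $i$ and $d$, the symbol $\ell_i(u)$ is tried and leads to the correct $y_d$.
If $\theta(u)<\frac14$, then for some $i$ it is tried and fewer than $\alpha/2$ of the $y_d$ are wrong, whence $u\in\Lambda$.
Markov's inequality completes the proof.
\end{IEEEproof}

\subsection{Signal Recovery in Nearly Linear Time}

It remains to estimate the coordinates in $\Lambda$ and to iterate.
We use medians and thresholding, as in sparse matching pursuit \cite{BIR}.

\begin{theorem}\label{thm:recover}
Suppose that $\mathbf{x}$ is an unknown $t$-sparse signal on $\{0,\dots,M-1\}^\alpha$.
Further suppose that, for each $\ell\in{\cal F}(\alpha,t)$, a $t$-sparse vector $\mathbf{w}_\ell$ is given with $\|\mathbf{w}_\ell-\ell_*\mathbf{x}\|\le\sigma$.
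Then for every integer $T\ge1$, a $t$-sparse signal $\mathbf{x}^*$ with
\[
\|\mathbf{x}^*-\mathbf{x}\|\le2^{-T}\|\mathbf{x}\|+220\lambda\sigma
\]
can be found deterministically in $Tt\cdot\poly(\alpha,\log t,\log M)$ operations.
\end{theorem}

\begin{IEEEproof}
We maintain a $t$-sparse approximation $\mathbf{x}'$, initially zero, for $T$ rounds.
In a round, put $\mathbf{e}=\mathbf{x}-\mathbf{x}'$.
The vectors $\mathbf{z}_\ell=\mathbf{w}_\ell-\ell_*\mathbf{x}'$ satisfy (\ref{eq:data}), so Lemma \ref{lem:list} supplies $\Lambda$.
For any column $u$, let $\hat e_u$ be a median, over the $m$ rows $i$, of the entries $z_{\ell_i}(\ell_i(u))$.
Compute $\mathbf{y}$ by adding $\hat e_u$ to $x'_u$ for each $u\in\Lambda$.
The new approximation $\mathbf{x}''$ retains the $t$ entries of $\mathbf{y}$ of largest absolute value.

Let $Z$ be the union of the supports of $\mathbf{x}$, $\mathbf{x}'$, and $\mathbf{x}''$, so that $|Z|\le N$.
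Put $d_u=\phi(\hat e_u-e_u)$ and $D=\sum_{u\in Z}d_u$.
Apply Theorem \ref{thm:main} to $Z$ with the weights $d_u+\phi(e_u)$, obtaining sets $Z_i$.
Because $\ell_i$ is injective on $Z_i$,
\[
\sum_{u\in Z_i}\phi\bigl(z_{\ell_i}(\ell_i(u))-e_u\bigr)\le\sigma+\sum_{u\in Z\setminus Z_i}\phi(e_u).
\]
For every $u$, the definition of a median gives $\phi(z_{\ell_i}(\ell_i(u))-e_u)\ge d_u$ in at least half of the rows.
Hence
\[
\frac D2\le\sigma+\frac1m\sum_i\ \sum_{u\in Z\setminus Z_i}\bigl(d_u+\phi(e_u)\bigr)\le\sigma+\delta(D+\|\mathbf{e}\|),
\]
and so $D\le3(\sigma+\delta\|\mathbf{e}\|)$.

Let $\mathbf{y}_{|Z}$ be the restriction of $\mathbf{y}$ to $Z$.
The vector $\mathbf{x}''$ is a best $t$-sparse approximation to $\mathbf{y}_{|Z}$, and $\mathbf{x}$ is $t$-sparse.
Therefore
\[
\|\mathbf{x}''-\mathbf{x}\|\le2\|\mathbf{y}_{|Z}-\mathbf{x}\|\le2D+2\sum_{u\notin\Lambda}\phi(e_u)\le134\lambda\delta\|\mathbf{e}\|+110\lambda\sigma\le\tfrac12\|\mathbf{e}\|+110\lambda\sigma .
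\]
Iterating this inequality gives the result.
\end{IEEEproof}

We return to column replacement.
Following \cite{CHS}, call a signal $(s,t)$-\emph{almost sparse} when its $\ell_1$-distance from some $t$-sparse signal is less than $s$.

\begin{theorem}\label{thm:cs}
Let $P$ be the linear hash family given by ${\cal F}(\alpha,t)$ on $n=M^\alpha$ columns.
It has $\alpha\,\polylog(\alpha t)$ rows and at most $n^{1/\alpha}2^{\polylog(\alpha t)}$ symbols.
Suppose that $B$ is a column replacement into $P$, and that each ingredient has its own recovery algorithm.
\begin{itemize}
\item[(i)] If these algorithms recover all $t$-sparse signals exactly, then every $t$-sparse $\mathbf{x}$ can be recovered exactly from $B\mathbf{x}$.
\item[(ii)] If they recover all $(s,t)$-almost sparse signals with $\ell_1$-error at most $\epsilon$, then for every $(s,t)$-almost sparse $\mathbf{x}$ and every integer $T\ge1$ one can find from $B\mathbf{x}$ a $t$-sparse $\mathbf{x}^*$ with
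\[
\|\mathbf{x}^*-\mathbf{x}\|_1\le2^{-T}\|\mathbf{x}\|_1+O((s+\epsilon)\log\alpha).
\]
\end{itemize}
Each ingredient algorithm is called once.
Beyond reading their outputs, recovery takes $t\cdot\poly(\log n,\log t)$ operations in (i), and $T$ times that many in (ii).
\end{theorem}

\begin{IEEEproof}
For (i), apply Theorem \ref{thm:recover} with $\|\cdot\|_0$, $\sigma=0$, and $T=\lfloor\log t\rfloor+1$.
The error is an integer less than one.

For (ii), let $\mathbf{x}^\circ$ retain the $t$ entries of $\mathbf{x}$ of largest absolute value.
Each projection of $\mathbf{x}$ is $(s,t)$-almost sparse, so the ingredient for $\ell$ returns a vector within $s+\epsilon$ of $\ell_*\mathbf{x}^\circ$.
Retaining its $t$ entries of largest absolute value at most doubles this distance.
Apply Theorem \ref{thm:recover} to $\mathbf{x}^\circ$ with $\|\cdot\|_1$ and $\sigma=2(s+\epsilon)$.
The running times follow because $\alpha$ and $\log M$ are at most $\log n$.
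\end{IEEEproof}

When the ingredients are identity matrices, part (i) is a statement about tomography.
One fixed list of $\alpha\,\polylog(\alpha t)$ projections reconstructs every set of $t$ lattice points, in time nearly linear in $t$ and polynomial in the number of bits of a point.

\section{Conclusion}\label{sec:conclusion}

Linear hash families support hierarchical recovery with a number of rows that is within a polylogarithmic factor of the minimum.
The forms are explicit, their coefficients have polylogarithmically many bits, and the same forms serve for signals of every dimension $n$.
The outputs of arbitrary ingredient algorithms can be combined in time nearly linear in the sparsity, even in the presence of noise.

Three gaps remain.
We have not optimized the powers of $\log t$, and we do not know whether $O(\alpha\log t)$ forms with coefficients polynomial in $t$ suffice.
The noise bound contains a factor $\log\alpha$, which comes from the length of the routes between rows.
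Finally, over a prime field we use only the columns for which no reduction modulo $q$ occurs.
It would be of interest to handle all $q^\alpha$ columns when $q$ is a prime of moderate size.

\end{document}
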